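\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\spas}{\textnormal{\textsc{spa-s}}}
\newcommand{\spast}{\textnormal{\textsc{spa-st}}}
\newcommand{\Int}{\textnormal{\textsc{int}}}
\newcommand{\Heavy}{\textnormal{\textsc{heavy}}}
\newcommand{\Capa}{\textnormal{\textsc{cap}}}
\newcommand{\Lec}{\textnormal{\textsc{lec}}}
\newcommand{\Cross}{\textnormal{\textsc{cross}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\sm}{\setminus}

\title{Lattices and semilattices in the\\ Student-Project Allocation problem with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ayegba, Olaosebikan and Manlove proved that, with strict preferences, the stable matchings of a Student-Project Allocation instance form a distributive lattice. They asked whether this remains true with ties, under super-stability and under strong stability. We answer both questions. The super-stable matchings, when there are any, always form a distributive lattice. For strong stability, as defined by Olaosebikan and Manlove, we identify matchings between which all students are indifferent. We consider five features of the ties and capacities, and for every set of permitted features we determine exactly which dominance orders occur. There are four answers: the finite distributive lattices, their non-empty down-sets, the finite meet-semilattices, and all finite posets. In particular, the lattice theorem extends to strong stability if no student ties two projects of the same lecturer. Without that restriction, every finite poset occurs, even with one lecturer whose list is strict.
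\end{abstract}

\section{Introduction}

In a two-sided market, a matching is \emph{stable} if no two agents would leave their partners for each other. Gale and Shapley \cite{GS} showed that every instance of the Stable Marriage problem has a stable matching. Conway observed that the stable matchings, ordered by the preferences of one side, form a distributive lattice \cite{Knuth}. Many algorithms for the problem rest on this structure \cite{GI}.

The Student-Project Allocation problem with lecturer preferences over students (\spas) \cite{AIM} has two levels of capacity. Students rank projects, lecturers rank students, and each project and each lecturer can take a limited number of students. Ayegba, Olaosebikan and Manlove \cite{AOM} proved that the stable matchings of every \spas{} instance form a distributive lattice, removing a restriction in Olaosebikan's thesis \cite{Thesis}.

When the lists may contain ties, the problem is called \spast. Following Irving \cite{Irving}, a matching is \emph{super-stable} if no student and lecturer can deviate with neither being worse off. It is \emph{strongly stable} if there is no such deviation in which one of them gains. Olaosebikan and Manlove \cite{OMsuper,OMstrong} made these notions precise for \spast. Whether either of them gives a lattice is the open question that closes \cite{AOM}.

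\subsection{Related work}

With strict preferences, distributive lattices are known in general models based on choice functions and matroids \cite{Alkan,Fleiner}. For \spas, the lattice has been encoded by a poset of meta-rotations \cite{AO}.

With ties, the closest structural results are for one-to-one markets. Spieker \cite{Spieker} proved the lattice theorem for super-stability. Manlove \cite{Manlove} proved it for strong stability, after identifying matchings between which all agents are indifferent. Compact representations appear in \cite{HG,KPG}, and Kamiyama \cite{Knon} extended the theorem to a notion that mixes the two. Under matroid constraints, Kamiyama \cite{Ksuper,Kstrong,Kcommon} gave polynomial-time algorithms for the existence questions. As he notes in \cite{Kstrong}, his strong stability differs from that of \cite{OMstrong} on \spast{} instances. We treat both definitions.

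In the converse direction, Blair \cite{Blair} showed that every finite distributive lattice comes from a Stable Marriage instance; see also \cite{IL,GI}. En and Faenza \cite{EF} obtained every finite lattice from markets with path-independent choice functions.

\subsection{Our contributions}

We prove that the super-stable matchings of any \spast{} instance that has one form a distributive lattice (Theorem~\ref{thm:structure}). For strict lists this is the main theorem of \cite{AOM}, which we do not use. Up to student indifference, the same holds for Kamiyama's version of strong stability.

Our main result concerns strong stability as defined in \cite{OMstrong}. Say that a student \emph{ties a project internally} if she is indifferent between it and another project of the same lecturer. We consider five features that a lecturer $l$ may have.
\begin{description}[leftmargin=5em,labelwidth=4em,labelsep=1em,itemsep=0pt]
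\item[\Int] Some project of $l$ is tied internally by some student.
\item[\Heavy] Some project of $l$ is tied internally by at least two students, and its capacity is strictly between $1$ and the capacity of $l$.
\item[\Capa] The capacity of $l$ is less than the total capacity of $l$'s projects.
\item[\Lec] The list of $l$ contains a tie.
\item[\Cross] Some student ties a project of $l$ with a project of another lecturer.
\end{description}
For each set of permitted features, Theorem~\ref{thm:main} determines exactly which posets are formed by the strongly stable matchings, up to student indifference, in instances that have such a matching.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Permitted features & Finite non-empty posets that occur\\
\hline
not \Int & distributive lattices\\
\Int; neither \Heavy{} nor \Capa & down-sets of distributive lattices\\
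\Int, \Capa; not \Heavy; not both \Lec{} and \Cross & meet-semilattices\\
\Int, \Heavy; or all of \Int, \Capa, \Lec, \Cross & all posets\\
\hline
\end{tabular}
\end{center}

\noindent The structural statements behind the first three rows need only hypotheses on each lecturer separately, so they also cover instances that mix lecturers of different kinds.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:properties} compares two stable matchings, and Section~\ref{sec:lattice} constructs meets and joins. Section~\ref{sec:realise} gives the constructions that complete the classification. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminary Definitions}\label{sec:prelim}

\subsection{The Student-Project Allocation model with ties}

An instance $I$ of \spast{} has finite sets of students, projects and lecturers. Lecturer $l$ offers a non-empty set $P_l$ of projects, and these sets partition the projects. Each project $p$ and lecturer $l$ has a positive integer capacity, $c_p$ and $d_l$ respectively, with $\max_{p\in P_l}c_p\le d_l\le\sum_{p\in P_l}c_p$.

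A student $s$ gives an integer rank $r_s(p)$ to each project $p$ that she finds acceptable; we then call $(s,p)$ an \emph{acceptable pair}. A lecturer $l$ gives an integer rank $r_l(s)$ to each student who finds some project in $P_l$ acceptable. Smaller ranks are better and equal ranks are ties. We write lists from best to worst, with ties in brackets.

A \emph{matching} $M$ is a set of acceptable pairs in which each student occurs at most once and no capacity is exceeded. We write $M(p)$ and $M(l)$ for the sets of students assigned to $p$ and to projects in $P_l$. The project of $s$ is $M(s)$, and $r_s(M(s))=\infty$ if $s$ is unassigned. A project or lecturer is \emph{full} if its capacity is reached, and \emph{undersubscribed} otherwise.

We express stability through thresholds, in the manner of the score-limits and cutoffs of \cite{BFIM,AL}. For $p\in P_l$ put
\[
\theta_M(l)=\begin{cases}\max_{s\in M(l)}r_l(s)&\text{if $l$ is full,}\\ \infty&\text{otherwise,}\end{cases}
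\qquad
\theta_M(p)=\begin{cases}\max_{s\in M(p)}r_l(s)&\text{if $p$ is full,}\\ \theta_M(l)&\text{otherwise.}\end{cases}
\]

\begin{definition}\label{def:stable}
An acceptable pair $(s,p)\notin M$ with $p\in P_l$ has type
\begin{enumerate}[label=(B\arabic*),itemsep=0pt,leftmargin=3.5em]
\item if $r_s(p)<r_s(M(s))$ and $r_l(s)\le\theta_M(p)$;
\item if $r_s(p)=r_s(M(s))$ and $r_l(s)<\theta_M(p)$;
\item if $r_s(p)=r_s(M(s))$ and $r_l(s)=\theta_M(p)$.
\end{enumerate}
It is \emph{exempt} in $M$ if $r_s(p)=r_s(M(s))$, $s\in M(l)$, and $p$ is undersubscribed. The matching $M$ is
\begin{itemize}[itemsep=0pt]
\item \emph{super-stable} if no pair has type (B1), (B2) or (B3);
\item \emph{firmly stable} if no pair has type (B1) or (B2);
\item \emph{strongly stable} if no pair has type (B1) and every pair of type (B2) is exempt.
\end{itemize}
A pair that violates the condition under discussion \emph{blocks} $M$.
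\end{definition}

The inequality $r_l(s)\le\theta_M(p)$ combines the usual three cases:
\begin{itemize}[itemsep=0pt]
\item $p$ and $l$ are undersubscribed;
\item $p$ is undersubscribed, $l$ is full, and $s$ is no worse than the worst student in $M(l)$, which is automatic if $s\in M(l)$;
\item $p$ is full and $s$ is no worse than the worst student in $M(p)$.
\end{itemize}
Thus super-stability and strong stability are exactly Definitions~2 and~3 of \cite{OMstrong}. The exemption is the requirement $s\notin M(l)$ in their conditions (2b)(i) and (2b)(ii). It is natural, because nobody gains when a student moves to an equally good vacancy with the same lecturer. Firm stability is our name for the notion of \cite{Kstrong}, applied to \spast.

Super-stability implies firm stability, which implies strong stability. With strict lists, all three are stability in \spas.

\begin{definition}
A lecturer is \emph{plain} if she lacks the feature \Int, and \emph{slack} if she lacks \Capa. She is \emph{regular} if she lacks \Heavy{} and also lacks at least one of \Int, \Capa, \Lec{} and \Cross.
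\end{definition}

Plain lecturers are regular. The following facts, for $p\in P_l$, are immediate and will be used without comment.
\begin{itemize}[itemsep=0pt]
\item $\theta_M(p)\le\theta_M(l)$, and $r_l(s)\le\theta_M(p)$ for all $s\in M(p)$.
\item If $\theta_M(p)<\theta_M(l)$, then $p$ is full.
\item If $l$ is slack and $p$ is undersubscribed, then $\theta_M(p)=\infty$.
\item If $(s,p)$ is exempt, then $s$ ties $p$ internally, so $l$ is not plain.
\end{itemize}

\subsection{Dominance relation}

The \emph{profile} of $M$ is the vector $r(M)=(r_s(M(s)))_s$. We say that $M$ \emph{dominates} $N$, written $M\preceq N$, if $r(M)\le r(N)$ in every coordinate. Minima and maxima of profiles are taken coordinatewise. Let $\R(I)$ be the set of profiles of strongly stable matchings of $I$, ordered coordinatewise. As in \cite{Manlove}, this identifies matchings between which all students are indifferent.

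All posets below are finite and non-empty. A \emph{meet-semilattice} is a poset in which any two elements have a greatest lower bound. A \emph{down-set} is a subset that contains everything below each of its elements, and it is \emph{principal} if it has a greatest element. An element is \emph{join-irreducible} if it covers exactly one element.

\begin{theorem}[Birkhoff \cite{Birkhoff}]\label{thm:birkhoff}
Let $Q$ be the set of join-irreducible elements of a finite distributive lattice. Then $x\mapsto\{q\in Q:q\le x\}$ is an isomorphism from the lattice onto the family of all down-sets of $Q$, ordered by inclusion.
\end{theorem}

\subsection{Example}\label{sec:example}

One lecturer, with capacity $4$ and list $s_1\ s_2\ s_3\ s_4$, offers projects $p_1$ and $p_2$ of capacity $2$. The students' lists are
\[
s_1:(p_1\ p_2),\qquad s_2:(p_1\ p_2),\qquad s_3:p_1,\qquad s_4:p_2 .
\]
In a strongly stable matching $s_1$ and $s_2$ are assigned, since otherwise one of them blocks with $p_1$. Suppose exactly one of them has $p_1$. Then $s_3$ has $p_1$ too, or she would block. So $p_1$ is full, and the other of $s_1,s_2$ blocks with it. Hence $s_1$ and $s_2$ share a project, and the only candidates are
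\[
\{(s_1,p_1),(s_2,p_1),(s_4,p_2)\}\quad\text{and}\quad\{(s_1,p_2),(s_2,p_2),(s_3,p_1)\}.
\]
Both are strongly stable, and neither dominates the other. So a student-optimal strongly stable matching need not exist, and the student-optimality asserted in the introduction of \cite{OMstrong} needs a further hypothesis. Theorem~\ref{thm:structure}(iv) provides one under which such a matching exists.

\section{Structural Properties of Stable Matchings}\label{sec:properties}

In this section $M$ and $N$ are matchings of $I$ satisfying one of the following hypotheses.
\begin{enumerate}[label=(H\arabic*),itemsep=0pt,leftmargin=3.5em]
\item Every lecturer is regular, and $M$ and $N$ are strongly stable.
\item The instance is arbitrary, and $M$ and $N$ are firmly stable.
\end{enumerate}
Call a lecturer \emph{rigid} if she is plain or if we are working under (H2). No pair at a project of a rigid lecturer has type (B2) in $M$ or in $N$.

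Let $S_M$ be the set of students with $r_s(M(s))<r_s(N(s))$. Let $\Pi_M$ be the set of projects with $\theta_N(p)<\theta_M(p)$. Let $\Lambda_M$ be the set of lecturers who are slack or satisfy $\theta_M(l)\le\theta_N(l)$. Define $S_N$, $\Pi_N$ and $\Lambda_N$ by exchanging $M$ and $N$; each lemma below also holds after this exchange. Every lecturer is in $\Lambda_M\cup\Lambda_N$. Finally, let $S_0$ be the set of students outside $S_M\cup S_N$, and put
\[
E(p)=N(p)\sm(M(p)\cup S_M).
\]

We shall show that each lecturer has equally many students of $S_M$ in the two matchings. As in the classical argument for Stable Marriage \cite{Knuth,GI}, we prove an inequality for each agent and then sum. The difficulty lies in the students of $E(p)$, who can take a place at $p$ without belonging to $S_M$.

\begin{lemma}\label{lem:project}
Let $p\in P_l$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $M(p)\cap S_M\ne\emptyset$, then $p\in\Pi_M$.
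\item If $p\in\Pi_M$ and $t\in E(p)$, then $l$ is not rigid and $(t,p)$ is exempt in $M$.
\item If $l\in\Lambda_M$ and $p\in\Pi_M$, then $p$ is full in $N$ and
\[
|M(p)\sm N(p)|\le|N(p)\cap S_M|.
\]
If also $M(p)$ and $E(p)$ are non-empty, then $E(p)=\{t\}$, where $(t,p)$ is the only pair at $p$ that is exempt in $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s\in M(p)\cap S_M$. Since $(s,p)$ does not have type (B1) in $N$, we have $\theta_N(p)<r_l(s)\le\theta_M(p)$.

(b) As $t\notin S_M$, we have $r_t(p)\le r_t(M(t))$. Also $r_l(t)\le\theta_N(p)<\theta_M(p)$. So $(t,p)$ has type (B1) or (B2) in $M$. It must therefore be an exempt pair of type (B2), and $l$ is not rigid.

(c) If $l$ is slack, then $p$ is full in $N$ because $\theta_N(p)$ is finite. Otherwise $\theta_N(p)<\theta_M(p)\le\theta_M(l)\le\theta_N(l)$, and again $p$ is full in $N$. No student of $S_M$ has the same project in both matchings, so
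\[
|N(p)\cap S_M|+|E(p)|=|N(p)\sm M(p)|=|M(p)\sm N(p)|+(c_p-|M(p)|).
\]
This gives the inequality if $E(p)=\emptyset$, and the inequality is trivial if $M(p)=\emptyset$.

Suppose both sets are non-empty. By (b), we are under (H1), $l$ offers at least two projects, and $0<|M(p)|<c_p$. We claim that $c_p<d_l$. This is clear if $l$ is slack. If not, $c_p=d_l$ would give $N(p)=N(l)$ and $\theta_N(p)=\theta_N(l)$, contrary to the above. So $1<c_p<d_l$. Since $l$ lacks \Heavy, at most one student ties $p$ internally. This proves the last assertion. It also gives $|E(p)|=1\le c_p-|M(p)|$, and the inequality follows.
\end{proof}

\begin{lemma}\label{lem:count}
Every lecturer $l$ satisfies $|M(l)\cap S_M|=|N(l)\cap S_M|$.
\end{lemma}

\begin{proof}
Every student of $S_M$ is assigned in $M$. So the left sides sum to $|S_M|$, while the right sides sum to at most $|S_M|$. It therefore suffices to prove $|M(l)\cap S_M|\le|N(l)\cap S_M|$ for every $l$.

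Let $l\in\Lambda_M$. For $p\in P_l\sm\Pi_M$ we have $M(p)\cap S_M=\emptyset$. For $p\in P_l\cap\Pi_M$, Lemma~\ref{lem:project}(c) gives
\begin{equation}\label{eq:easy}
|M(p)\cap S_M|\le|M(p)\sm N(p)|\le|N(p)\cap S_M|.
\end{equation}
Summing over $P_l$ gives the required inequality.

Now let $l\notin\Lambda_M$. Then $l$ has the feature \Capa, and $\theta_N(l)<\theta_M(l)$. In particular $l$ is full in $N$ and $l\in\Lambda_N$. It suffices to prove
\begin{equation}\label{eq:complement}
|N(l)\sm S_M|\le|M(l)\sm S_M|,
\end{equation}
because then
\begin{equation}\label{eq:chain}
|M(l)\cap S_M|=|M(l)|-|M(l)\sm S_M|\le d_l-|N(l)\sm S_M|=|N(l)\cap S_M|.
\end{equation}

\noindent\textbf{Case 1: $l$ is rigid.} We show that each $p\in P_l$ satisfies
\begin{equation}\label{eq:rigid}
|N(p)\sm S_M|\le|M(p)\sm S_M|.
\end{equation}
If $p\in\Pi_M$, then $E(p)=\emptyset$ by Lemma~\ref{lem:project}(b), so $N(p)\sm S_M\subseteq M(p)\sm S_M$. If $p\notin\Pi_M$, then $\theta_M(p)\le\theta_N(p)\le\theta_N(l)<\theta_M(l)$, so $p$ is full in $M$. By Lemma~\ref{lem:project}(a), the right side of \eqref{eq:rigid} is then $c_p$. Summing \eqref{eq:rigid} gives \eqref{eq:complement}.

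\medskip
\noindent\textbf{Case 2: $l$ is not rigid.} Then $l$ is regular and has \Int{} and \Capa, so she lacks \Cross{} or \Lec. Put $D=(N(l)\sm M(l))\cap S_0$. We claim that $N(t)\in\Pi_N$ for every $t\in D$.

If $l$ lacks \Cross, then $D$ is empty. Suppose instead that her list is strict, and let $t\in D$ and $p=N(t)$. The pair $(t,p)$ is not exempt in $M$, since $t\notin M(l)$. Hence $\theta_M(p)\le r_l(t)$. Being finite, $\theta_M(p)$ is the rank of a student in $M(l)$, and that student is not $t$. So $\theta_M(p)<r_l(t)\le\theta_N(p)$, as claimed.

By Lemma~\ref{lem:project}(a), we also have $N(t)\in\Pi_N$ for every $t\in N(l)\cap S_N$. Applying Lemma~\ref{lem:project}(c) to $l\in\Lambda_N$, we obtain
\begin{equation}\label{eq:nonrigid}
|N(l)\cap S_N|+|D|\le\sum_{p\in P_l\cap\Pi_N}|N(p)\sm M(p)|\le|M(l)\cap S_N|.
\end{equation}
After adding $|M(l)\cap N(l)\cap S_0|$, the left side becomes $|N(l)\sm S_M|$ and the right side is at most $|M(l)\sm S_M|$. This proves \eqref{eq:complement}.
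\end{proof}

\begin{corollary}\label{cor:assigned}
Under (H1) or (H2), the same students are assigned in $M$ and in $N$.
\end{corollary}

\begin{proof}
Summing Lemma~\ref{lem:count} shows that every student of $S_M$ is assigned in $N$. A student assigned only in $M$ would lie in $S_M$, so there is none. The other direction is symmetric.
\end{proof}

The inequalities summed in the proof of Lemma~\ref{lem:count} must all be tight. We record the consequences.

\begin{lemma}\label{lem:tight}
Let $p\in P_l$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose $l$ is rigid or $l\in\Lambda_M$. If $p\in\Pi_M$, then $M(p)\sm N(p)=M(p)\cap S_M$. If $p\notin\Pi_M$, then neither $M(p)$ nor $N(p)$ meets $S_M$.
\item If $l\in\Lambda_M$, then $|M(p)\cap S_M|=|N(p)\cap S_M|$.
\item Suppose $l\notin\Lambda_M$. Then $l$ is full in both $M$ and $N$. If $l$ is rigid and $p\notin\Pi_M$, then $p$ is full in $N$. If $l$ is not rigid, then $M(l)\cap S_0=N(l)\cap S_0$.
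\end{enumerate}
\end{lemma}

\begin{proof}
For $l\in\Lambda_M$, Lemma~\ref{lem:count} forces equality in \eqref{eq:easy} when $p\in\Pi_M$, and forces $N(p)\cap S_M=\emptyset$ when $p\notin\Pi_M$. This gives (b), and (a) for these lecturers.

Let $l\notin\Lambda_M$. Equality in \eqref{eq:chain} shows that $l$ is full in $M$ and that \eqref{eq:complement} is tight. If $l$ is rigid, then \eqref{eq:rigid} is tight for every $p$. For $p\in\Pi_M$ this means $N(p)\sm S_M=M(p)\sm S_M$. For $p\notin\Pi_M$ it means $|N(p)\sm S_M|=c_p$. The remaining claims about rigid lecturers follow.

If $l$ is not rigid, then \eqref{eq:nonrigid} and Lemma~\ref{lem:count} for $S_N$ give $D=\emptyset$. Thus $N(l)\cap S_0\subseteq M(l)\cap S_0$. These sets have equal size, by $|M(l)|=|N(l)|$ and Lemma~\ref{lem:count} for $S_M$ and $S_N$.
\end{proof}

\section{Stable Matchings in \spast{} Form Lattices and Semilattices}\label{sec:lattice}

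We keep the notation of Section~\ref{sec:properties}. The meet gives each student the better of her two projects. An indifferent student may have different projects in $M$ and $N$, and we choose between them according to her lecturer.

\begin{definition}\label{def:meet}
Let $\Lambda'$ be the set of lecturers who are neither rigid nor in $\Lambda_M$. Put $K(s)=M(s)$ if $s\in S_M$, or if $s\in S_0\cap M(l)$ for some $l\in\Lambda'$. Put $K(s)=N(s)$ for every other student, leaving her unassigned if she is unassigned in $N$.
\end{definition}

\begin{lemma}\label{lem:meet}
$K$ is a matching with profile $\min\{r(M),r(N)\}$. It is strongly stable under (H1) and firmly stable under (H2). If $M$ and $N$ are super-stable, so is $K$.
\end{lemma}

\begin{proof}
The profile is as stated. We fix a lecturer $l$, and check capacities and stability at $P_l$. By the last assertion of Lemma~\ref{lem:tight}(c), for $p\in P_l$ we have
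\begin{align}
K(p)&=(M(p)\cap S_M)\cup(N(p)\sm S_M)&&\text{if }l\notin\Lambda',\label{eq:K}\\
K(p)&=(N(p)\cap S_N)\cup(M(p)\sm S_N)&&\text{if }l\in\Lambda'.\notag
\end{align}
The check uses only these formulas and the profile of $K$. Since $\Lambda'\subseteq\Lambda_N$, the case $l\in\Lambda'$ is the case $l\in\Lambda_M$ with $M$ and $N$ exchanged. So assume $l\notin\Lambda'$.

By Lemma~\ref{lem:count}, $|K(l)|=|N(l)|\le d_l$. As $K(l)\subseteq M(l)\cup N(l)$, it follows that
\begin{equation}\label{eq:thetaK}
\theta_K(l)\le\max\{\theta_M(l),\theta_N(l)\}.
\end{equation}
By \eqref{eq:K} and Lemma~\ref{lem:tight}(a), $K(p)=M(p)\cup E(p)$ for $p\in\Pi_M$, and $K(p)=N(p)$ for $p\notin\Pi_M$. For each $p\in P_l$ we find $Y\in\{M,N\}$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $Y(p)\subseteq K(p)$ and $|K(p)|\le c_p$;
\item $\theta_K(p)\le\theta_Y(p)$;
\item if $l$ is not rigid, $(s,p)\notin K$ is exempt in $Y$, and $r_s(K(s))=r_s(Y(s))$, then $(s,p)$ is exempt in $K$.
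\end{enumerate}

\noindent\textbf{Case 1: $l\in\Lambda_M$ and $M(p)\cap S_M=\emptyset$.} By Lemma~\ref{lem:tight}(b) and \eqref{eq:K}, $K(p)=N(p)$. Take $Y=N$. Property (ii) is clear if $p$ is full in $N$ or $l$ is slack. Otherwise $\theta_M(l)\le\theta_N(l)$, and (ii) follows from \eqref{eq:thetaK}. In (iii), the student $s$ lies in $N(l)\sm S_M\subseteq K(l)$ and $p$ is undersubscribed in $K$, as required.

\medskip
\noindent\textbf{Case 2: $l\in\Lambda_M$ and $M(p)\cap S_M\ne\emptyset$.} Then $p\in\Pi_M$ and $K(p)=M(p)\cup E(p)$. Take $Y=M$. Lemmas~\ref{lem:project}(c) and~\ref{lem:tight}(b) give $|K(p)|=|N(p)|=c_p$. Hence $\theta_K(p)\le\max\{\theta_M(p),\theta_N(p)\}=\theta_M(p)$. If $E(p)=\emptyset$, then $p$ is full in $M$ and has no exempt pair in $M$. Otherwise its only exempt pair in $M$ belongs to $K$, by Lemma~\ref{lem:project}(c). In both cases (iii) is vacuous.

\medskip
\noindent\textbf{Case 3: $l\notin\Lambda_M$.} Then $l$ is rigid, so (iii) is vacuous. If $p\notin\Pi_M$, take $Y=N$; here $K(p)=N(p)$, and $p$ is full by Lemma~\ref{lem:tight}(c). If $p\in\Pi_M$, take $Y=M$; here $K(p)=M(p)$ by Lemma~\ref{lem:project}(b), and $\theta_K(l)\le\theta_M(l)$ by \eqref{eq:thetaK}. In both cases (i) and (ii) follow.

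\medskip
Thus $K$ is a matching. Suppose $(s,p)$ blocks $K$. Then $(s,p)\notin Y$ by (i), and
\[
r_s(p)\le r_s(K(s))\le r_s(Y(s)),\qquad r_l(s)\le\theta_K(p)\le\theta_Y(p).
\]
For super-stability, this already says that $(s,p)$ blocks $Y$. For the other two notions, the pair does not have type (B1) in $Y$, so the three ranks on the left are equal. It therefore has type (B2) in $K$, and hence in $Y$ by (ii). So $l$ is not rigid, we are under (H1), and the pair is exempt in $Y$. By (iii) it is exempt in $K$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:join}
Let $M$ and $N$ be firmly stable in any instance. Let $J$ agree with $N$ on $S_M$ and with $M$ on all other students. Then $J$ is a firmly stable matching with profile $\max\{r(M),r(N)\}$. If $M$ and $N$ are super-stable, so is $J$.
\end{lemma}

\begin{proof}
We work under (H2), so every lecturer is rigid. Put $Y_p=N$ if $p\in\Pi_M$ and $Y_p=M$ otherwise. Then $\theta_{Y_p}(p)=\min\{\theta_M(p),\theta_N(p)\}$. Lemmas~\ref{lem:project}(b) and~\ref{lem:tight}(a) give $J(p)=Y_p(p)$, and Lemma~\ref{lem:count} gives $|J(l)|=|M(l)|$. So $J$ is a matching, and every $s\in J(l)$ satisfies
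\begin{equation}\label{eq:J}
r_l(s)\le\min\{\theta_M(l),\theta_N(l)\}.
\end{equation}

We claim that $\theta_J(p)\le\theta_{Y_p}(p)$ for $p\in P_l$. This is clear if $p$ is full in $Y_p$, or if both $p$ and $l$ are undersubscribed in $Y_p$. Suppose that $p$ is undersubscribed and $l$ is full in $Y_p$. If $Y_p=N$, then $l\notin\Lambda_M$ by Lemma~\ref{lem:project}(c), so $l$ is full in $M$ by Lemma~\ref{lem:tight}(c). Thus $l$ is full in $M$ in either case, and hence in $J$. The claim now follows from \eqref{eq:J}.

Suppose $(s,p)$ blocks $J$, and choose $Y\in\{M,N\}$ that agrees with $J$ on $s$. Then $(s,p)\notin Y$ and $\theta_J(p)\le\theta_Y(p)$, so $(s,p)$ blocks $Y$. This is a contradiction.
\end{proof}

Strongly stable matchings need not have joins. For slack lecturers, however, a common upper bound tells us which projects may be left undersubscribed. This reduces the question to firm stability in a smaller instance.

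\begin{lemma}\label{lem:bounded}
Suppose every lecturer is plain, or is slack and lacks \Heavy. Let $U$ be strongly stable. Then $\{x\in\R(I):x\le r(U)\}$ is closed under minimum and maximum.
\end{lemma}

\begin{proof}
Every lecturer is regular. Let $H$ be the set of projects that are undersubscribed in $U$ and whose lecturer is not plain. Form $I_U$ by deleting every acceptable pair $(s,p)\notin U$ with $p\in H$, keeping all capacities and the remaining ranks. A matching of $I_U$ has the same thresholds in both instances. We show that the set in the statement is the set of profiles of firmly stable matchings of $I_U$ that dominate $U$. Lemmas~\ref{lem:meet} and~\ref{lem:join}, applied in $I_U$, then finish the proof.

Let $M\preceq U$ be strongly stable in $I$. Form $K$ from $M$ and $N=U$ under (H1). It is strongly stable and has profile $r(M)$. Let $p\in P_l$, where $l$ is not plain. Then $l$ is slack, so $l\in\Lambda_M$, and $|K(p)|=|U(p)|$ by \eqref{eq:K} and Lemma~\ref{lem:tight}(b). If $p\in H$, then $p\notin\Pi_M$ by Lemma~\ref{lem:project}(c), so $K(p)=U(p)$. Hence $K$ is a matching of $I_U$. A pair that is exempt in $K$ has its project in $H$ and lies outside $U$, so it was deleted. Thus $K$ is firmly stable in $I_U$. Taking $M=U$ shows that $U$ is firmly stable in $I_U$ as well.

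Conversely, let $M\preceq U$ be firmly stable in $I_U$. Form $K$ from $M$ and $N=U$ in $I_U$ under (H2). It is firmly stable in $I_U$, has profile $r(M)$, and agrees with $U$ outside $S_M$. Suppose that $(s,p)$ violates the strong stability of $K$ in $I$. It must be a deleted pair, so $(s,p)\notin U$ and $\theta_U(p)=\infty$. Also $r_s(p)\le r_s(K(s))\le r_s(U(s))$. Since the pair does not block $U$, it is exempt in $U$ and these three ranks are equal. Hence $K(s)=U(s)$. Moreover $K(p)\subseteq U(p)$, so $p$ is undersubscribed in $K$. The pair is therefore exempt in $K$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $I$ be an instance of \spast.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The super-stable matchings, if there are any, form a distributive lattice under dominance. So do the profiles of the firmly stable matchings, if there are any.
\end{enumerate}
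Suppose now that $I$ has a strongly stable matching.
\begin{enumerate}[label=(\roman*),itemsep=0pt,start=2]
\item If every lecturer is plain, then $\R(I)$ is a distributive lattice.
\item If every lecturer is plain, or is slack and lacks \Heavy, then $\R(I)$ is isomorphic to a down-set of a finite distributive lattice.
\item If every lecturer is regular, then $\R(I)$ is a meet-semilattice. Some strongly stable matching dominates all the others, and they all assign the same students.
\end{enumerate}
In each case a meet gives every student the better of her two ranks. In (i)--(iii), a join, when it exists, gives her the worse.
\end{theorem}

\begin{proof}
A non-empty set of vectors that is closed under minimum and maximum is a distributive lattice. By Lemmas~\ref{lem:meet} and~\ref{lem:join}, this applies to the profiles of the firmly stable matchings and to those of the super-stable matchings.

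To finish (i), let $M$ and $N$ be super-stable with the same profile, and suppose $(s,p)\in M\sm N$ with $p\in P_l$. Since the pair does not block $N$, we have $\theta_N(p)<r_l(s)\le\theta_M(p)$. So $p\in\Pi_M$, and Lemma~\ref{lem:tight}(a) gives $s\in S_M$. But $S_M$ is empty. Hence $M\subseteq N$, and $M=N$ by symmetry.

Part (ii) follows from (i), because strong and firm stability coincide when no pair can be exempt. Part (iv) follows from Lemma~\ref{lem:meet} and Corollary~\ref{cor:assigned}.

In (iii), $\R(I)$ is a meet-semilattice by (iv). By Lemma~\ref{lem:bounded}, each principal down-set is a distributive lattice whose join is the maximum. Let $Q$ be the set of join-irreducible elements of $\R(I)$, and put $\varphi(x)=\{q\in Q:q\le x\}$. By Theorem~\ref{thm:birkhoff}, $\varphi$ maps $\{y:y\le x\}$ bijectively onto the down-sets of $Q$ contained in $\varphi(x)$. So the image of $\varphi$ is a down-set in the distributive lattice of all down-sets of $Q$. Clearly $\varphi$ preserves order. Conversely, if $\varphi(x)\subseteq\varphi(y)$, then $\varphi(x\wedge y)=\varphi(x)\cap\varphi(y)=\varphi(x)$. Injectivity below $x$ gives $x\wedge y=x$, that is, $x\le y$.
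\end{proof}

\section{The Dominance Orders of Strongly Stable Matchings}\label{sec:realise}

We now show that every poset allowed by Theorem~\ref{thm:structure} occurs, and that either way of violating regularity yields all posets. In this section, blocking refers to strong stability. An instance with one student, one project and one acceptable pair realises the one-element poset, so we assume that the given poset has at least two elements.

\subsection{Semilattices}

Both constructions here use one switch for each element $x$ of some set, as in the classical realisations of distributive lattices \cite{IL,GI}. The switch has students $a_x,b_x$ and projects $p_x,q_x$. Student $a_x$ ranks $p_x$ first and $q_x$ last, and $b_x$ has the list $q_x\ p_x$. The switch is \emph{off} if $a_x$ has $p_x$ and $b_x$ has $q_x$. It is \emph{on} if $a_x$ has $q_x$ and $b_x$ has $p_x$. The lecturer of $p_x$ will prefer $b_x$ to $a_x$, and the lecturer of $q_x$ will prefer $a_x$ to $b_x$. All projects have capacity $1$, so no pair within a switch blocks in either state.

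\begin{lemma}\label{lem:downset}
Every non-empty down-set of a finite distributive lattice is isomorphic to $\R(I)$ for an instance whose lecturers have no feature other than \Int. If the down-set is the whole lattice, no feature is needed.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:birkhoff}, we may take the lattice to consist of the down-sets of a poset $Q$. Let $\mathcal D$ be the given subfamily, and let $\mathcal C$ consist of the other down-sets of $Q$. Members of $\mathcal C$ are non-empty. A down-set of $Q$ is in $\mathcal D$ if and only if it contains no member of $\mathcal C$.

Take a switch for each $x\in Q$. For each $C\in\mathcal C$, add a student $t_C$ and projects $h_{C,x}$ for $x\in C$.
\begin{itemize}[itemsep=0pt]
\item Student $t_C$ has a single tie consisting of the projects $h_{C,x}$, $x\in C$.
\item Student $a_x$ lists $p_x$, then the $p_y$ with $y<x$ in any strict order, then one tie consisting of $q_x$ and the $h_{C,x}$ with $C\ni x$.
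\item Project $p_x$ has its own lecturer, who lists $b_x$, then the $a_y$ with $y>x$, then $a_x$.
\item One further lecturer offers all other projects. She lists the students $a_x$, then the $b_x$, then the $t_C$.
\end{itemize}
All lecturers are slack and have strict lists. If $\mathcal C$ is empty, there are no ties.

Let $M$ be strongly stable. Students $a_x$ and $b_x$ are assigned, as otherwise they block with $q_x$ and $p_x$ respectively. Project $q_x$ is full, as otherwise $b_x$ blocks with it. If $a_x$ had some $h_{C,x}$, then $b_x$ would have $q_x$, and $(a_x,q_x)$ would block. Next, suppose some $p_y$ is assigned to $a_x$ with $x\ne y$, and take $y$ minimal with this property. Then $b_y$ has $q_y$, so $a_y$ has some $p_z$ with $z<y$, contradicting minimality. Hence each switch is on or off. Each $t_C$ is assigned, as otherwise she blocks with an empty project.

Now take any matching in which each switch is on or off and each $t_C$ is assigned. Let $D$ be the set of switches that are on. The unused pairs of $t_C$ are exempt. For $y<x$, the pair $(a_x,p_y)$ blocks exactly when $x\in D$ and $y\notin D$. The pair $(a_x,h_{C,x})$ blocks exactly when $x\in D$ and $t_C$ has $h_{C,x}$; if $x\in D$ and the project is empty, the pair is exempt.

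So $D$ arises from a strongly stable matching if and only if it is a down-set and every $C\in\mathcal C$ has an element outside $D$. This says that $D\in\mathcal D$. The profile is determined by $D$, and dominance corresponds to inclusion.
\end{proof}

The next construction describes a semilattice by rules that force joins. En and Faenza \cite{EF} use such rules to realise lattices with general choice functions. Here we enforce them with lecturer capacities.

\begin{lemma}\label{lem:semilattice}
Every finite meet-semilattice is isomorphic to $\R(I)$ for an instance whose lecturers have no features other than \Int{} and \Capa. All projects can have capacity $1$ and all ties length $2$.
\end{lemma}

\begin{proof}
Let $X$ be the semilattice without its least element. Two elements with a common upper bound have a join, namely the meet of their common upper bounds. For all $x,y\in X$, allowing $x=y$, introduce the following rules. If $x\vee y$ exists, take $(x,y\Rightarrow z)$ for each $z\in X\sm\{x,y\}$ with $z\le x\vee y$. Otherwise take $(x,y\Rightarrow\bot)$, where $\bot$ is a new symbol.

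A set $D\subseteq X$ \emph{obeys} $(x,y\Rightarrow z)$ unless $x,y\in D$ and $z\notin D$. It obeys all rules exactly when it is a down-set of $X$ that contains a join of any two of its elements. These sets are precisely $\{x\in X:x\le w\}$, for $w$ in the semilattice. Under inclusion, they form a copy of the semilattice.

Take a switch for each $x\in X$. For each rule $\rho=(x,y\Rightarrow z)$, add projects $h_\rho,h'_\rho$ and a student $t_\rho$ with list $(h_\rho\ h'_\rho)$. Insert $h_\rho$ into the list of $a_x$ and $h'_\rho$ into that of $a_y$, between the first and last entries, keeping these lists strict. Each $q_x$ has its own lecturer, with list $a_x\ b_x$.

For $z\in X$, let $n_z$ be the number of rules with conclusion $z$. Lecturer $l_z$ has capacity $n_z+1$, and offers $p_z$ and the $2n_z$ projects of these rules. Her list is strict and has the form
\[
l_z:\quad\text{the $t_\rho$ of these rules},\quad b_z,\quad\text{the $a_x$ of their premises},\quad a_z .
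\]
If there are rules with conclusion $\bot$, a slack lecturer $l_\bot$ offers their projects. Her strict list has the relevant $t_\rho$ before the relevant $a_x$.

Let $M$ be strongly stable. No $a_x$ has $h_\rho$ or $h'_\rho$, since $t_\rho$ would block with that project. Hence, for $z\in X$, lecturer $l_z$ is full exactly when $p_z$ is full and all her students $t_\rho$ are assigned. It follows that each $t_\rho$ is assigned, as otherwise $\theta_M(h_\rho)=\infty$. Each $b_z$ is assigned, as otherwise she blocks with $p_z$, which either holds $a_z$ or has infinite threshold. Each $a_z$ is assigned, as otherwise she blocks with $q_z$. So each switch is on or off.

Now take any matching in which each switch is on or off and each $t_\rho$ is assigned. Let $D$ be the set of switches that are on. The unused pair of $t_\rho$ is exempt. It remains to consider a pair $(a_x,h)$, where $h$ belongs to a rule $\rho$ with conclusion $z$. This pair does not block if $x\notin D$ or if $t_\rho$ has $h$. If $x\in D$ and $h$ is empty, the threshold of $h$ is
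\[
\infty\ \text{ if }z=\bot,\qquad r_{l_z}(a_z)\ \text{ if }z\in X\sm D,\qquad r_{l_z}(b_z)\ \text{ if }z\in D .
\]
So the pair then blocks exactly when $z\notin D$.

Exactly one of $h_\rho,h'_\rho$ is empty, and we may choose which for each rule independently. Hence $D$ arises from a strongly stable matching if and only if it obeys every rule. Again the profile is determined by $D$, and dominance corresponds to inclusion.
\end{proof}

\subsection{Arbitrary posets}

Let $Q$ be a poset. Regard its elements as Boolean variables, and identify a truth assignment with its set of true variables. For each subset of $Q$ that is not a principal down-set, take the clause with $|Q|$ literals that is falsified by that assignment alone. Let $\Phi$ be the conjunction of these clauses, and let $m\ge1$ be their number. The satisfying assignments of $\Phi$, ordered by inclusion, form a copy of $Q$.

\begin{lemma}\label{lem:heavy}
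Every finite poset $Q$ is isomorphic to $\R(I)$ for an instance with a single lecturer, who is slack and has a strict list. In particular, she has no features other than \Int{} and \Heavy.
\end{lemma}

\begin{proof}
Take a project $p_x$ of capacity $m+1$ for each variable $x$, and a project $h_C$ of capacity $|Q|$ for each clause $C$. Add a project $e$ of capacity $1$, and a project $g$ whose capacity exceeds the number of students.

For each $x$, take a set $T_x$ of $m+1$ students and a set $B_x$ of $m$ students. Each of them finds two projects acceptable: $p_x$ and a \emph{reserve} project. Students in $T_x$ tie the two, and students in $B_x$ prefer $p_x$. For each clause $C$ containing the literal $x$, one student of $T_x$ has reserve $h_C$. For each clause $C$ containing $\neg x$, one student of $B_x$ has reserve $h_C$. The others have reserve $g$.

Finally, a student $z$ ties $e$ with all the $h_C$, and a student $w$ finds only $e$ acceptable. The lecturer strictly lists $z$, then the students in the sets $T_x$, then those in the sets $B_x$, then $w$.

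Let $M$ be strongly stable. Project $e$ is full, or $w$ would block with it. It does not hold $w$, or $z$ would block with it. So $M(z)=e$ and $w$ is unassigned. Every $h_C$ is undersubscribed, as otherwise $(z,h_C)$ blocks. All reserve projects therefore have infinite threshold, so all students in $T_x\cup B_x$ are assigned.

If $p_x$ is full, then $M(p_x)=T_x$. Indeed, otherwise it holds a student of $B_x$, and a student of $T_x\sm M(p_x)$ blocks with it. Call $x$ true in this case. If $p_x$ is undersubscribed, then it holds all of $B_x$, or one of them would block. Hence $M(p_x)=B_x$, and we call $x$ false. The students not at $p_x$ have their reserves, so $|M(h_C)|$ is the number of false literals of $C$. Since $h_C$ is undersubscribed, $C$ is satisfied.

Conversely, a satisfying assignment defines a matching of this form in which every reserve project is undersubscribed. The unused pairs of $z$ and of the students in $T_x$ are exempt. Student $w$, and each student of $B_x$ at her reserve, prefers only a project that is full of better students. So the matching is strongly stable.

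Only the ranks of the students in the sets $B_x$ vary, and those in $B_x$ are worse off exactly when $x$ is true. Hence $\R(I)\cong Q$.
\end{proof}

\begin{lemma}\label{lem:mixed}
Every finite poset $Q$ is isomorphic to $\R(I)$ for an instance in which every project has capacity $1$. In particular, no lecturer has the feature \Heavy.
\end{lemma}

\begin{proof}
For each clause $C$, take a project $h_{C,\lambda}$ for each literal $\lambda\in C$. Add $|Q|-1\ge1$ \emph{clause students} for $C$, each of whom ties all these projects.

For each variable $x$, take projects $p^x_1,\dots,p^x_5,e_x$ and students $y^x_1,\dots,y^x_4,u_x$. Student $u_x$ finds only $e_x$ acceptable. The list of $y^x_i$ is a single tie containing $p^x_i$ and $p^x_{i+1}$. The tie of $y^x_2$ also contains all projects $h_{C,\neg x}$, and the tie of $y^x_3$ also contains all projects $h_{C,x}$. The lecturers are as follows.
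\begin{itemize}[itemsep=0pt]
\item $l_x$ has capacity $2$, offers $p^x_1,p^x_2,e_x$, and has list $(y^x_1\ y^x_2)\ u_x$.
\item $l'_x$ has capacity $2$, offers $p^x_4,p^x_5$, and has list $(y^x_3\ y^x_4)$.
\item $l^*$ is slack and offers all the $p^x_3$ and $h_{C,\lambda}$. Her list is a tie of all clause students, followed by a tie of all the $y^x_2$ and $y^x_3$.
\end{itemize}

Let $M$ be strongly stable. Every student other than the $u_x$ is in the first tie of some lecturer, so she is assigned, or she would block. No $y^x_i$ has a project $h_{C,\lambda}$, since a clause student of $C$ would block with it. Hence $y^x_1,\dots,y^x_4$ occupy four of $p^x_1,\dots,p^x_5$. If $p^x_j$ is the empty one, then $y^x_i$ has $p^x_i$ for $i<j$ and $p^x_{i+1}$ for $i\ge j$.

If $j\le2$, call $x$ false. Then $y^x_3\notin M(l^*)$. Also $l_x$ has only one of $y^x_1,y^x_2$, so $u_x$ is assigned, or she would block. If $j\ge3$, call $x$ true. Then $y^x_1$ and $y^x_2$ fill $l_x$, so $y^x_2\notin M(l^*)$ and $u_x$ is unassigned.

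Each clause $C$ has an empty project $h_{C,\lambda}$, whose threshold is infinite. Every pair at this project must be exempt. So $y^x_3\in M(l^*)$ if $\lambda=x$, and $y^x_2\in M(l^*)$ if $\lambda=\neg x$. In both cases $\lambda$ is true. Thus $\Phi$ is satisfied.

Conversely, take a satisfying assignment. For a false variable, use $j=1$ and assign $u_x$ to $e_x$. For a true variable, use $j=5$ and leave $u_x$ unassigned. In each clause, leave the project of one true literal empty and give the others to the clause students.

An unassigned $u_x$ does not block, since $l_x$ is full of better students. Everyone else has a first choice, so no pair has type (B1). Each full project holds a student whom its lecturer ranks at least as high as anyone who finds it acceptable, so it is in no pair of type (B2). The pairs at the empty projects $p^x_1$, $p^x_5$ and $h_{C,\lambda}$ are exempt. So the matching is strongly stable.

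Only the ranks of the $u_x$ vary, and $u_x$ is unassigned exactly when $x$ is true. Hence $\R(I)\cong Q$.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Let $F\subseteq\{\Int,\Heavy,\Capa,\Lec,\Cross\}$. Let $I$ range over the \spast{} instances that have a strongly stable matching and whose lecturers have no feature outside $F$. Up to isomorphism, the posets $\R(I)$ are exactly:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item the finite distributive lattices, if $\Int\notin F$;
\item the non-empty down-sets of finite distributive lattices, if $\Int\in F$ and $\Heavy,\Capa\notin F$;
\item the finite meet-semilattices, if $\Int,\Capa\in F$, $\Heavy\notin F$ and $\{\Lec,\Cross\}\not\subseteq F$;
\item all finite non-empty posets, in every other case.
\end{enumerate}
\end{theorem}

\begin{proof}
In cases (a), (b) and (c), the poset $\R(I)$ lies in the stated class by Theorem~\ref{thm:structure}(ii), (iii) and (iv) respectively. Every member of the class occurs, by Lemma~\ref{lem:downset} for (a) and (b), and by Lemma~\ref{lem:semilattice} for (c). In case (d), $F$ contains $\{\Int,\Heavy\}$ or $\{\Int,\Capa,\Lec,\Cross\}$, so Lemma~\ref{lem:heavy} or Lemma~\ref{lem:mixed} applies.
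\end{proof}

The four classes are strictly nested. They are separated, in order, by the three-element poset with one minimal and two maximal elements, by any non-distributive lattice, and by the two-element antichain of Section~\ref{sec:example}.

\section{Conclusion and Open Problems}\label{sec:conclusion}

The lattice theorem of \cite{AOM} extends to arbitrary ties under super-stability and, up to student indifference, under firm stability. Under strong stability it extends when no student ties two projects of the same lecturer. When such ties are present, Theorem~\ref{thm:main} gives the exact structure that remains for each combination of the five features.

Finer restrictions may give further classes. Lemmas~\ref{lem:downset}, \ref{lem:heavy} and~\ref{lem:mixed} use long ties, and we have not determined the posets in cases (b) and (d) when ties have bounded length. Lemma~\ref{lem:heavy} also uses large capacities; does it hold with project capacities at most $2$? Finally, our instances for arbitrary posets have size exponential in the size of the poset, and it would be interesting to find the smallest possible size.

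\end{document}
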